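\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mirr}{\mathrm{Mirr}}

\begin{document}

\title{A Sharp Cubic Gap between Randomized and Deterministic Convex
Optimization at Fixed Accuracy, and the Price of Non-Standard Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sharp Cubic Gap in Convex Optimization}
\institute{}
\maketitle

\begin{abstract}
Mirror Descent with normalized steps is deterministic and needs a bound on the
growth of the objective only near a solution. On a Euclidean ball of large
dimension, a global Lipschitz condition and randomization do not give a faster
method. We show that on other feasible sets they do. For every $d$ and
$\eps\le1/4$ we construct a polytope of diameter at most $4$ in the maximum norm
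on which a randomized method minimizes any convex $1$-Lipschitz function with
expected error $\eps$ in $O(d^{1/3}\eps^{-10/3})$ oracle calls. Even for a
constant error, deterministic methods need $d$ calls, and randomized methods
need $\Omega(d)$ calls if the growth is bounded only near the solution. This
polytope has exponentially large dimension. With another norm we obtain a
smaller gap which is a power of the dimension. The feasible sets are not balls
of the norms. The exponent three is sharp at fixed relative accuracy: for any
norm and any convex compact set of diameter $D\ge\eps$, a randomized method with
$T$ calls and error $\eps/20$ on $1$-Lipschitz functions yields a deterministic
method with $O(T^3D^2/\eps^2)$ steps for constrained convex problems, whose
error is at most the growth over the $\eps$-ball around a solution.
\end{abstract}

\section{Introduction}

Many convex objectives, such as the maxima of quadratic functions in Truss
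Topology Design, have no useful Lipschitz constant. Stonyakin and Titov
\cite{ST}, following \cite{BDGST}, treat them by a Mirror Descent algorithm
which switches between the objective and the constraint \cite{Polyak} and
normalizes the subgradient of the objective \cite{Nesterov}; see also
\cite{Grimmer}. Let $\Theta_0^2$ bound the prox-function at a solution. After
$O(\Theta_0^2/\eps^2)$ steps the error is at most the growth of the objective
over the $\eps$-ball around this solution. The algorithm is deterministic, and
it is stated for any convex set in any normed space. Its optimality is deduced
from the lower bounds for Lipschitz functions \cite{NY}.

These lower bounds concern particular sets and norms. So it is natural to ask
whether non-standard growth is free of charge for \emph{every} set and norm. Can
a method which relies on the global Lipschitz condition, and may be randomized,
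be essentially faster than all deterministic methods and all methods which rely
only on the growth near a solution?

Earlier results suggest that it cannot. For Euclidean balls, cubes and other
$\ell_p$ setups, the deterministic lower bounds extend to randomized methods up
to constant or logarithmic factors \cite{NY,BGP,DG,OG}. In online optimization,
Mirror Descent with a suitable prox-function is nearly optimal in great
generality \cite{SST}. For general sets and norms, the fat-shattering dimension
is a lower bound on the oracle complexity, and Sridharan
\cite[Sect.~10.1.2]{Sridharan} asked whether it determines the complexity.
Recently Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM} proved an
upper bound in terms of the sequential fat-shattering dimension. They also
showed that the two dimensions nearly agree for $\ell_p$-balls with
$\ell_q$-norms. Randomization is known to help for finite sums with an oracle
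for the summands \cite{WS}. We know of no earlier polynomial gap for one
Lipschitz function with an exact oracle on a known set with a known norm.

In this paper we show that such a gap exists and find its largest possible
exponent at fixed relative accuracy.
\begin{itemize}
\item On a certain polytope with the maximum norm, at a small fixed accuracy,
the randomized complexity of the Lipschitz class is $\Theta(d^{1/3})$ and the
deterministic one is $\Theta(d)$. Under a local growth bound, randomized methods
also need $\Omega(d)$ calls (Theorem~\ref{th:cubic}, Corollary~\ref{cor:exact}).
\item In dimension $n$, for a suitable norm and a small fixed accuracy,
randomized methods need $O(n^{1/3})$ calls and deterministic ones need
$\Omega(n^{1/2-\gamma})$. Here $\gamma>0$ is arbitrary and the accuracy depends
on $\gamma$ (Theorem~\ref{th:poly}).
\item For every set and norm the gap is at most cubic, at fixed relative
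accuracy and up to a factor $20$ in the error (Theorem~\ref{th:converse}).
\end{itemize}
It follows that neither of the two dimensions determines the randomized
complexity up to constants. In our examples the feasible set is not a ball of
the norm. We count oracle calls only, and not arithmetic operations.

Our algorithm uses randomized smoothing \cite{DBW}, optimistic Mirror Descent
steps \cite{Nem04,RS}, and calls at averaged points as in \cite{Cutkosky}. The
new ingredient is a correction step. It lets the Euclidean analysis work with
gradient estimates which are accurate only as linear functions on the feasible
set. The lower bounds use shifted maxima of affine functions
\cite{NY,Nem94,GN}. The exponent $1/3$ appears for related reasons in parallel
optimization \cite{Nem94,BJLLS}, where it counts rounds of many calls. Here it
counts all calls.

The paper has four further sections. Section~2 fixes the model. In Section~3 we
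describe the randomized algorithm and estimate its error. Section~4 contains the
examples and the lower bounds. In Section~5 we prove that the gap is never more
than cubic.

\section{Problem Statement and Oracle Complexity Basics}

Let $(E,\|\cdot\|)$ be a finite-dimensional normed space with closed unit ball
$B$ and dual norm $\|\cdot\|_*$. Let $X\subset E$ be a convex compact set of
diameter $D$. We call the pair $(X,\|\cdot\|)$ a \emph{setup}. It is known to
the method. For convex functions $f,g:E\to\R$ consider the problem
\begin{equation}\label{eq:problem}
f(x)\to\min_{x\in X},\qquad g(x)\le0.
\end{equation}
Let $x_*$ be its solution. The growth of the objective is measured by
$$\omega(\tau)=\max\{f(x)-f(x_*):\ x\in E,\ \|x-x_*\|\le\tau\}.$$
We write $\nabla f(x)$ for a subgradient. Normalized steps rest on the following
fact from \cite[Sect.~3.2]{Nesterov}.

\begin{lemma}\label{lem:nest}
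Let $\varphi:E\to\R$ be convex, $\nabla\varphi(x)\ne0$ and
$p=\nabla\varphi(x)/\|\nabla\varphi(x)\|_*$. If $\langle p,x-x_*\rangle<\eps$,
then $\varphi(x)\le\max_{x_*+\eps B}\varphi$.
\end{lemma}
\begin{proof}
Take $e\in B$ with $\langle p,e\rangle=1$ and put $y=x_*+\eps e$. Then
$\langle p,y-x\rangle>0$, so $\varphi(y)\ge\varphi(x)$. \qed
\end{proof}

The \emph{Lipschitz class} consists of the problems $\min_Xf$, without a
functional constraint, where $f$ is convex and $|f(x)-f(y)|\le\|x-y\|$ on $E$.
For such problems $\omega(\tau)\le\tau$.

A method with $T$ calls adaptively chooses at most $T$ points of $X$, receives
the value and some subgradient at each of them, and returns $\bar x\in X$. A
randomized method also uses random coins, and the function is fixed before they
are tossed. A method \emph{has error $\eps$} on the Lipschitz class if
$\E f(\bar x)-\min_Xf\le\eps$ for every $f$ in the class and every choice of
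subgradients. In all our lower bounds $f$ is the maximum of a finite list of
affine functions, and the oracle returns the gradient of the first function in
the list which attains the maximum.

In $\R^n$ we denote the Euclidean norm by $|\cdot|$. For a convex compact set
$Y\subset\R^n$ we use the Euclidean proximal mapping
$$\Mirr_y(p)=\arg\min_{u\in Y}\Big\{\langle p,u\rangle+\tfrac12|u-y|^2\Big\}.$$
The next inequality is standard \cite{Nem04}.

\begin{lemma}\label{lem:prox}
If $w=\Mirr_y(p)$ and $y'=\Mirr_y(q)$, then for each $u\in Y$
$$2\langle q,w-u\rangle\le|y-u|^2-|y'-u|^2+|q-p|^2 .$$
\end{lemma}
\begin{proof}
The optimality conditions for $y'$ and $w$ give
\begin{align*}
2\langle q,y'-u\rangle&\le|y-u|^2-|y'-u|^2-|y-y'|^2,\\
2\langle p,w-y'\rangle&\le|y-y'|^2-|w-y'|^2 .
\end{align*}
Add them to $2\langle q-p,w-y'\rangle\le|q-p|^2+|w-y'|^2$. \qed
\end{proof}

We also use the Azuma--Hoeffding inequality: a sum of martingale differences
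bounded in absolute value by $c_1,c_2,\ldots$ is at least $\lambda\ge0$ with
probability at most $\exp(-\lambda^2/(2\sum c_i^2))$.

\section{A Randomized Mirror Descent Algorithm for the Lipschitz Class}

Let $\|\cdot\|$ be any norm on $\R^n$. Let $Y\ne\{0\}$ be a convex compact set
with $Y=-Y$. Put
$$r=\max_{y\in Y}\|y\|,\qquad R=\max_{y\in Y}|y|,\qquad
\|p\|_Y=\max_{y\in Y}\langle p,y\rangle .$$
For independent uniform signs $\theta_i$ define the Rademacher average
$$\rho_k=\max_{\|p_1\|_*,\ldots,\|p_k\|_*\le1}\
\E\Big\|\frac1k\sum_{i=1}^k\theta_ip_i\Big\|_Y .$$

Fix $\sigma>0$. Let $z\in\R^n$ have independent coordinates with the density
$$\kappa(t)=\sigma^{-1}\cos^2\frac{\pi t}{2\sigma},\qquad|t|\le\sigma .$$
For a convex $1$-Lipschitz function $f$ put $F(x)=\E f(x+z)$. The point of the
next lemma is that the two sides of \eqref{eq:smooth} contain different norms
and the constant does not depend on $n$.

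\begin{lemma}\label{lem:smooth}
The function $F$ is convex and differentiable, $f\le F\le f+\E\|z\|$,
$\nabla F(x)=\E\nabla f(x+z)$, and
\begin{equation}\label{eq:smooth}
|\nabla F(x)-\nabla F(y)|\le\frac\pi\sigma\,\|x-y\| .
\end{equation}
\end{lemma}
\begin{proof}
Convexity is clear. The bounds on $F$ follow from Jensen's inequality and the
Lipschitz condition. The function $f$ is differentiable almost everywhere, so
dominated convergence gives the formula for $\nabla F$.

The density $\kappa$, extended by zero, is continuously differentiable. Hence we
may also differentiate the density in
$F(x)=\int f(v)\prod_i\kappa(v_i-x_i)\,dv$. This gives
$\nabla F(x)=\E[f(x+z)\psi]$, where $\psi_i=-\kappa'(z_i)/\kappa(z_i)$. The
variables $\psi_i$ are independent, with mean zero and variance
$\int(\kappa')^2/\kappa=\pi^2/\sigma^2$. So for $|e|=1$
$$\langle\nabla F(x)-\nabla F(y),e\rangle\le\|x-y\|\;\E|\langle\psi,e\rangle|
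\le\frac\pi\sigma\|x-y\|,$$
which is \eqref{eq:smooth}. \qed
\end{proof}

Fix $\eta>0$ and a batch size $k$. Let $G(x)$ be the average of $k$ fresh
independent copies of the vector which equals $\nabla f(x+z)$ if $\|z\|\le\eta$
and equals zero otherwise. In the second case the oracle is not called.

\begin{algorithm}
\caption{Randomized Mirror Descent with Corrected Increments}
\label{alg:rand}
\begin{algorithmic}[1]
\REQUIRE $Y,\sigma,\eta,k,N$
\STATE $L\leftarrow4\pi r/\sigma$, \ $h\leftarrow R/(L\sqrt N)$, \
$x^0\leftarrow0$, \ $y^0\leftarrow0$, \ $p^0\leftarrow G(x^0)$
\FOR{$t=1,\ldots,N$}
\STATE $w^t\leftarrow\Mirr_{y^{t-1}}(ht\,p^{t-1})$
\STATE $x^t\leftarrow\frac{t-1}{t+1}x^{t-1}+\frac2{t+1}w^t$
\STATE $p^t\leftarrow G(x^t)$
\STATE $\delta^t\leftarrow\arg\min\{\|p^t-p^{t-1}-\delta\|_Y:\ |\delta|\le L/t\}$
\quad(correction step)
\STATE $y^t\leftarrow\Mirr_{y^{t-1}}\big(ht\,(p^{t-1}+\delta^t)\big)$
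\ENDFOR
\ENSURE $x^N$
\end{algorithmic}
\end{algorithm}

If the correction step has several minimizers, we take the one of least
Euclidean norm.

\begin{theorem}\label{th:alg}
Let $f$ be convex and $1$-Lipschitz on $(\R^n,\|\cdot\|)$.
Algorithm~\ref{alg:rand} makes at most $k(N+1)$ calls, all of them in
$Y+\eta B$, and returns $x^N\in Y$ with
\begin{equation}\label{eq:rate}
\E f(x^N)-\min_Yf\le\frac{8\pi rR}{\sigma N^{3/2}}+12\rho_k
+6r\,\PP(\|z\|>\eta)+\E\|z\| .
\end{equation}
\end{theorem}
\begin{proof}
All the points $w^t,x^t,y^t$ lie in $Y$, which proves the claims about the
calls. Let $u$ minimize $f$ on $Y$.

1) Put $e_t=\|p^t-\nabla F(x^t)\|_Y$. Given $x^t$, the vector $p^t$ is an
average of $k$ independent identically distributed vectors of the dual unit
ball. By symmetrization, its expected $\|\cdot\|_Y$-distance from its mean is at
most $2\rho_k$. The mean differs from $\nabla F(x^t)$ by at most
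$\PP(\|z\|>\eta)$ in the dual norm. Hence
$$\E e_t\le\beta:=2\rho_k+r\,\PP(\|z\|>\eta).$$

2) We have $\|x^t-x^{t-1}\|\le4r/(t+1)$. By \eqref{eq:smooth}, the vector
$\nabla F(x^t)-\nabla F(x^{t-1})$ is feasible in the correction step. So the
vector $q^t=p^{t-1}+\delta^t$ satisfies $\|p^t-q^t\|_Y\le e_t+e_{t-1}$, and
\begin{equation}\label{eq:corr}
\|q^t-\nabla F(x^t)\|_Y\le2e_t+e_{t-1}.
\end{equation}

3) Apply Lemma~\ref{lem:prox} to the vectors $ht\,p^{t-1}$ and $ht\,q^t$. Their
difference has Euclidean norm at most $hL$. Summing over $t$, we get
\begin{equation}\label{eq:regret}
\sum_{t=1}^Nt\langle q^t,w^t-u\rangle\le\frac{R^2}{2h}+\frac{hNL^2}2=RL\sqrt N .
\end{equation}

4) Put $A_t=t(t+1)/2$. Then $t(w^t-x^t)=A_{t-1}(x^t-x^{t-1})$, and by convexity
\begin{align*}
t\langle\nabla F(x^t),w^t-u\rangle
&\ge A_{t-1}\big(F(x^t)-F(x^{t-1})\big)+t\big(F(x^t)-F(u)\big)\\
&=A_t\big(F(x^t)-F(u)\big)-A_{t-1}\big(F(x^{t-1})-F(u)\big).
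\end{align*}
Sum these inequalities and use \eqref{eq:corr}, \eqref{eq:regret} and
$w^t-u\in2Y$:
$$A_N\big(F(x^N)-F(u)\big)\le RL\sqrt N+2\sum_{t=1}^Nt\,(2e_t+e_{t-1}).$$
Thus $\E F(x^N)-F(u)\le2RLN^{-3/2}+6\beta$. Together with
$f\le F\le f+\E\|z\|$ this gives \eqref{eq:rate}. \qed
\end{proof}

\section{On the Setups with a Polynomial Gap}

Theorem~\ref{th:alg} is useful when $R$ is large and a small batch already makes
$\rho_k$ small. The paths of a tree have this property. They are a familiar
example of a class which is easy to learn from independent samples and hard to
learn online.

Consider the complete $b$-ary tree of depth $d$, where $b\ge2$. We write
$v\preceq w$ if $v$ is an ancestor of $w$ or $v=w$. Let $0<\eta\le1/8$. Suppose
that each non-root vertex $v$ carries a vector $a_v\in\R^n$ with $|a_v|=1$, and
that these vectors span $\R^n$. For a leaf $w$ put $u_w=\sum_{v\preceq w}a_v$.
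Assume that
\begin{equation}\label{eq:tree}
\big|\langle a_v,u_w\rangle-\mathbf 1[v\preceq w]\big|\le\eta
\quad\text{for all non-root $v$ and all leaves $w$.}
\end{equation}
These data define a \emph{tree setup}:
$$\|x\|=\max_v|\langle a_v,x\rangle|,\qquad Y=\mathrm{conv}\{\pm u_w\},\qquad
X=Y+\eta B .$$
By \eqref{eq:tree}, $X$ is a symmetric polytope in $2B$, $r\le2$ and
$R^2\le2d$. The term $\eta B$ is needed only to keep the calls of
Algorithm~\ref{alg:rand} inside $X$.

\begin{lemma}\label{lem:rad}
In a tree setup, $\rho_k\le4/\sqrt k+\eta$.
\end{lemma}
\begin{proof}
The dual unit ball is $\mathrm{conv}\{\pm a_v\}$. The expectation in the
definition of $\rho_k$ is convex and even in each $p_i$, so we may take
$p_i=a_{v_i}$. Number the leaves from left to right. The leaves below $v_i$ form
an interval $[\alpha_i,\beta_i]$. By \eqref{eq:tree},
$$\Big\|\sum_i\theta_ia_{v_i}\Big\|_Y\le\eta k
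+\max_w\Big|\sum_{i:\,\alpha_i\le w}\theta_i\Big|
+\max_w\Big|\sum_{i:\,\beta_i<w}\theta_i\Big| .$$
Each maximum is taken over partial sums of the signs in a fixed order. By Doob's
$L_2$ inequality its expectation is at most $2\sqrt k$. \qed
\end{proof}

We now turn to the lower bounds. The first one concerns non-standard growth.

\begin{lemma}\label{lem:growth}
In a tree setup, for every randomized method with $T\le d/4-1$ calls there is a
convex piecewise linear function $f\ge0$ which vanishes on a ball
$x_*+\frac18B$ with $x_*\in X$ and satisfies $\PP(f(\bar x)\ge1/4)\ge1/2$.
\end{lemma}
\begin{proof}
Choose a random path $v_1,\ldots,v_d$ from the root. At each level take one of
the first two children with equal probabilities, and let $v_t'$ be the other
one. Put
$$\ell_t(x)=\tfrac12\langle a_{v_t'}-a_{v_t},x\rangle+\tfrac14,\qquad
f=\max\{0,\,10^{d-1}\ell_1,\,10^{d-2}\ell_2,\ldots,\ell_d\}.$$
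Each $\ell_t$ is $1$-Lipschitz and $\ell_t(u_{v_d})\le-1/4+\eta\le-1/8$. So $f$
vanishes on $u_{v_d}+\frac18B$.

On $X$ we have $\ell_t\le9/4$. Suppose that $x\in X$ and $\ell_t(x)\ge1/4$. Then
$f(x)\ge1/4$, and the pieces after $10^{d-t}\ell_t$ are strictly smaller than it
at $x$. So the answer at $x$ is determined by $v_1,\ldots,v_t$.

Fix the coins of the method. For each call $x$, and then for the output, disclose
new vertices $v_t$ one by one until $\ell_t(x)\ge1/4$ or the path ends. The
disclosed vertices determine the answer. Given the past, each new vertex stops
the disclosure with probability at least $1/2$. So at most $2(T+1)\le d/2$
vertices are disclosed on average. With probability at least $1/2$ fewer than
$d$ are disclosed, and then $f(\bar x)\ge1/4$. Average over the coins and fix
the worst path. \qed
\end{proof}

The second bound concerns deterministic methods. For $m=1$ the idea is to find
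two siblings which the previous calls hardly distinguish. For $m>1$ we rebuild
such pairs on $m$ time scales, in the manner of Bentley and Saxe \cite{BS}.

\begin{lemma}\label{lem:det}
Let $m,K,l_1,\ldots,l_m$ be positive integers, $T=K^m$ and $Q=24\cdot4^mT+1$.
Suppose that a tree setup satisfies
$$\eta\le2^{-m-2},\qquad b^{l_j}>Q^{K^{m-j+1}}\quad(1\le j\le m),\qquad
\sum_{j=1}^mK^jl_j\le d .$$
Then no deterministic method with fewer than $T$ calls has error $2^{-m-1}$ on
the Lipschitz class.
\end{lemma}
\begin{proof}
Put $\tau=2^{-m}/(12T)$. We may assume that the method makes exactly $T-1$ calls
$x^1,\ldots,x^{T-1}$. Let $x^T$ be its output.

1) A \emph{family of order $j$ at a vertex $o$} assigns to each non-root
$v\succeq o$ a vector
$$c_v=a_v+\sum_{v'}\lambda_{v,v'}a_{v'},\qquad
\sum_{v'}|\lambda_{v,v'}|\le2^j-1,$$
where $v'$ runs over the vertices incomparable with $o$. Its restriction to the
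subtree of any $o'\succeq o$ is a family of order $j$ at $o'$. By
\eqref{eq:tree},
\begin{equation}\label{eq:family}
\|c_v\|_*\le2^j,\qquad\langle c_v,u_w\rangle\ge1-2^j\eta
\quad\text{for each leaf }w\succeq v .
\end{equation}

2) Let $1\le j\le m$. Take a family of order $j-1$ at $o$ and a set $S\subset X$
of at most $K^{m-j+1}$ points. The \emph{pattern} of a vertex $v$ is
$(\lfloor\langle c_v,x\rangle/\tau\rfloor)_{x\in S}$. Since
$|\langle c_v,x\rangle|\le2^m$, there are at most $Q^{|S|}<b^{l_j}$ patterns.

Consider the $b^{l_j}$ subtrees rooted $l_j$ levels below $o$. For each pattern
which occurs in exactly one of them, mark this subtree. Some subtree remains
unmarked; let $o'$ be its root. Each $v\succeq o'$ has the same pattern as some
vertex $v'$ of another of these subtrees. The vectors $c_v-c_{v'}$ form a family
of order $j$ at $o'$, and
$$|\langle c_v-c_{v'},x\rangle|\le\tau\qquad(x\in S).$$
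We call this operation the \emph{cancellation of $S$}. It moves the current
vertex from $o$ to $o'$.

3) We maintain a current vertex and families $C^0,\ldots,C^m$ of orders
$0,\ldots,m$ at it. At the start the vertex is the root and each family is
$(a_v)$. At time $t=1,\ldots,T$ the method presents $x^t$. Put $t_0=0$, and for
$j\ge1$ let $t_j$ be the largest multiple of $K^{m-j}$ not exceeding $t$. Then
$t_m=t$ and $0\le t_j-t_{j-1}\le K^{m-j+1}$.

For each $j\ge1$ such that $K^{m-j}$ divides $t$, in increasing order, we
replace $C^j$ by the result of the cancellation of
$\{x^i:t_{j-1}<i\le t_j\}$ in $C^{j-1}$. All families are then restricted to the
new current vertex. For the other $j$ the number $t_j$ has not changed. A
cancellation at most doubles the bounds at the earlier points. Hence, by
induction, after time $t$
\begin{equation}\label{eq:small}
|\langle c,x^i\rangle|\le2^j\tau\qquad(c\in C^j,\ i\le t_j).
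\end{equation}
The family $C^j$ is rebuilt $K^j$ times. So the total descent is
$\sum_jK^jl_j\le d$, and all the cancellations are possible.

4) Let $o_t$ be the current vertex after time $t$, and let $c^t$ be the vector
of $C^m$ assigned to $o_t$. Put
$$\ell_t(x)=-2^{-m}\langle c^t,x\rangle-3t\tau .$$
We answer the call $x^t$ according to $\max_{s\le t}\ell_s$. The function
$f=\max_{s\le T}\ell_s$ is $1$-Lipschitz by \eqref{eq:family}. For $s>t$,
\eqref{eq:small} gives
$$\ell_s(x^t)\le\tau-3(t+1)\tau<-\tau-3t\tau\le\ell_t(x^t).$$
So all the answers are those of $f$, and $f(x^T)\ge-(3T+1)\tau$. For a leaf
$w\succeq o_T$, \eqref{eq:family} gives $f(u_w)\le-2^{-m}+\eta-3\tau$. Therefore
$f(x^T)-\min_Xf>2^{-m}-\eta-3T\tau\ge2^{-m-1}$. \qed
\end{proof}

We can now state the main result. The constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{th:cubic}
Let $d\ge1$ be an integer and $0<\eps\le1/4$. There is a symmetric polytope
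$X\subset[-2,2]^n$ with $\ln n=O(d^2\ln(2d))$ such that, for the maximum norm:
\begin{enumerate}
\item[(a)] a randomized method with $O(d^{1/3}\eps^{-10/3})$ calls has error
$\eps$ on the Lipschitz class;
\item[(b)] every deterministic method with error $1/4$ on the Lipschitz class
needs at least $d$ calls;
\item[(c)] for every randomized method with at most $d/4-1$ calls there is a
convex $f$ with $\omega(1/8)=0$ such that $f(\bar x)-\min_Xf\ge1/4$ with
probability at least $1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\eta=\eps/150$ and $b=(96d+1)^d+1$. Let the $a_v$ be the standard basis
vectors. Then \eqref{eq:tree} holds, $\|\cdot\|$ is the maximum norm and
$n\le2b^d$. Part (b) is Lemma~\ref{lem:det} with $m=1$, $K=d$, $l_1=1$. Part (c)
is Lemma~\ref{lem:growth}.

For (a), consider any tree setup and any $\sigma$ such that
\begin{equation}\label{eq:noise}
\E\|z\|\le\eta,\qquad\PP(\|z\|>\eta)\le\eta .
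\end{equation}
Run Algorithm~\ref{alg:rand} with
\begin{equation}\label{eq:param}
k=\lceil\eta^{-2}\rceil,\qquad
N=\Big\lceil\big(\sqrt d/(\sigma\eta)\big)^{2/3}\Big\rceil .
\end{equation}
We have $8\pi rR\le72\sqrt d$, and $\rho_k\le5\eta$ by Lemma~\ref{lem:rad}. So
the four terms in \eqref{eq:rate} are at most $72\eta$, $60\eta$, $12\eta$ and
$\eta$. Also $\min_Yf\le\min_Xf+\eta$. Hence the error on $X$ is at most
$146\eta\le\eps$. For the maximum norm, \eqref{eq:noise} holds with
$\sigma=\eta$. Then $k(N+1)=O(d^{1/3}\eta^{-10/3})$. \qed
\end{proof}

Part (b) applies, in particular, to deterministic Mirror Descent with any
prox-function and any step sizes. The gap in Theorem~\ref{th:cubic} is only a
power of $\ln n$. With another norm it becomes a power of $n$.

\begin{theorem}\label{th:poly}
Fix an integer $m\ge1$ and $0<\eps\le2^{-m-1}$. For all sufficiently large $d$
there are a norm on $\R^n$, where $n=\Theta(d^2/\eps^2)$, and a symmetric
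polytope $X\subset2B$ such that:
\begin{enumerate}
\item[(a)] a randomized method with $O(d^{2/3}\eps^{-10/3})$ calls has error
$\eps$ on the Lipschitz class;
\item[(b)] every deterministic method with error $2^{-m-1}$ on the Lipschitz
class needs at least $c_m(d/\ln d)^{m/(m+1)}$ calls, where $c_m>0$ depends only
on $m$;
\item[(c)] part (c) of Theorem~\ref{th:cubic} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Take $b=2$, $\eta=\eps/150$ and $n=\lceil6d^2/\eta^2\rceil$. Choose the $a_v$
independently and uniformly in $\{\pm n^{-1/2}\}^n$. Given $a_v$, the difference
in \eqref{eq:tree} is a sum of at most $dn$ independent symmetric terms
$\pm1/n$. Its absolute value is at least $\eta$ with probability at most
$2e^{-\eta^2n/(2d)}\le2e^{-3d}$. There are fewer than $2^{2d+1}$ pairs $(v,w)$,
and $2^{2d+2}e^{-3d}<1$. So some choice satisfies \eqref{eq:tree} with strict
inequalities. For large $d$ there are at least $n$ vectors $a_v$, and a small
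perturbation on the unit sphere makes them span $\R^n$. We obtain a tree setup,
and (c) follows from Lemma~\ref{lem:growth}.

2) Take $\sigma=\eta/(2\sqrt d)$. Since $|a_v|=1$, Hoeffding's lemma gives
$\E e^{\lambda\langle a_v,z\rangle}\le e^{\lambda^2\sigma^2/2}$ for all real
$\lambda$. The norm $\|z\|$ is the maximum of at most $2^{d+2}$ variables
$\pm\langle a_v,z\rangle$. Hence
$$\E\|z\|\le\sigma\sqrt{2(d+2)\ln2},\qquad\PP(\|z\|>\eta)\le2^{d+2}e^{-2d}.$$
For large $d$ this implies \eqref{eq:noise}, and \eqref{eq:param} gives (a).

3) In Lemma~\ref{lem:det} take $l_j=\lfloor K^{m-j+1}\log_2Q\rfloor+1$. Then
$\sum_jK^jl_j\le mK^{m+1}(\log_2Q+1)$. This is at most $d$ for some $K$ of order
$(d/\ln d)^{1/(m+1)}$, with a constant depending only on $m$. Since $T=K^m$,
part (b) follows. \qed
\end{proof}

\begin{remark}
Part (a) of both theorems extends to problem \eqref{eq:problem} with
$1$-Lipschitz $f$ and $g$, at the cost of a factor $O(1/\eps)$. Apply the method
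to $\max\{f-\tau,g\}$ for each $\tau$ in a grid of step $\eps$ covering
$[f(0)-2,f(0)+2]$. Return the best output with $g\le2\eps$. One grid point lies
in $[f(x_*),f(x_*)+\eps]$. By Markov's inequality, with probability at least
$1/2$ we get $g(\bar x)\le2\eps$ and $f(\bar x)\le f(x_*)+3\eps$.
\end{remark}

\section{On the Largest Possible Gap in an Arbitrary Setup}

In this section the setup is arbitrary and $0<\eps\le D$. For a convex compact
set $V\subset X$, a point $x\in X$ and a functional $p$ with $\|p\|_*=1$ put
$$V(x,p)=\{u\in V:\ \langle p,x-u\rangle\ge\eps\}.$$
Call $V$ \emph{$0$-hard} if it is non-empty. Call it \emph{$(j+1)$-hard} if for
every $x\in X$ there is $p$ such that $V(x,p)$ is $j$-hard. This recursion is in
the spirit of Littlestone \cite{Littlestone}. By induction, a $(j+1)$-hard set
is $j$-hard, and so it is non-empty.

If $X$ is not $N$-hard, the following algorithm is well defined. It keeps the
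switching rule of \cite{Polyak,ST} and replaces the proximal step by an optimal
choice of the next point.

\begin{algorithm}
\caption{Switching Algorithm for Non-Standard Growth}
\label{alg:switch}
\begin{algorithmic}[1]
\REQUIRE $\eps$, $\eps_g$, and $N$ such that $X$ is not $N$-hard
\STATE $V\leftarrow X$, \ $I\leftarrow\emptyset$
\FOR{$t=1,\ldots,N$}
\STATE choose $x^t\in X$ such that none of the sets $V(x^t,p)$ is $(N-t)$-hard
\IF{$g(x^t)\le\eps_g$}
\STATE add $t$ to $I$; if $\nabla f(x^t)=0$, stop and return $x^t$
\STATE $p^t\leftarrow\nabla f(x^t)/\|\nabla f(x^t)\|_*$ \quad(productive step)
\ELSE
\STATE $p^t\leftarrow\nabla g(x^t)/\|\nabla g(x^t)\|_*$
\quad(non-productive step)
\ENDIF
\STATE $V\leftarrow V(x^t,p^t)$
\ENDFOR
\ENSURE $\bar x=\arg\min\{f(x^t):t\in I\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:converse}
Let $0<\eps\le D$ and $T\ge1$. Suppose that some randomized method with $T$
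calls has error $\eps/20$ on the Lipschitz class. Then $X$ is not $N$-hard for
some
$$N\le14000\,T^3D^2/\eps^2 .$$
If the method is deterministic, one may also take
$N=\lceil6T^2\ln(8D/\eps)\rceil$.

For such $N$, every solvable problem \eqref{eq:problem} with convex
$f,g:E\to\R$, and every $\eps_g\ge\max_{x_*+\eps B}g$, the deterministic
Algorithm~\ref{alg:switch} returns $\bar x\in X$ with
$$f(\bar x)-f(x_*)\le\omega(\eps),\qquad g(\bar x)\le\eps_g .$$
\end{theorem}
\begin{proof}
1) \emph{The error of the algorithm.} At a non-productive step
$g(x^t)>\eps_g\ge g(x_*)$, so $\nabla g(x^t)\ne0$. If the algorithm stops early,
it returns a global minimizer of $f$ with $g\le\eps_g$. Otherwise the last set
$V$ is empty. Then $\langle p^t,x^t-x_*\rangle<\eps$ for some $t$.
Lemma~\ref{lem:nest} for $g$ shows that this step is productive.
Lemma~\ref{lem:nest} for $f$ gives $f(x^t)-f(x_*)\le\omega(\eps)$.

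2) \emph{From a hard set to a martingale.} Put
$$\delta=\frac\eps{24T},\qquad H=\lceil12D^2/\delta^2\rceil,\qquad
N=2TH\le14000\,T^3D^2/\eps^2 .$$
Assume that $X$ is $N$-hard. We shall contradict the existence of the randomized
method.

Let $V$ be $(j+1)$-hard and let $S\subset X$ be a finite $\eps/2$-net of $X$.
For $x\in S$ choose $p_x$ such that $V(x,p_x)$ is $j$-hard, and put
$\ell_x(u)=\eps+\langle p_x,u-x\rangle$. Then
$\max_{x\in S}\ell_x\ge\eps/2$ on $X$. By the minimax theorem there is a
probability distribution on $S$ such that $\bar\ell=\E\ell_x\ge\eps/2$ on $X$.
(A similar use of the minimax theorem appears in \cite{BGMM}.)

Draw $x$ from this distribution and put $\xi=(\ell_x-\bar\ell)/2$. The function
$\xi$ is affine and $1$-Lipschitz, and it has mean zero at every point. On $X$
we have $|\ell_x-\eps|\le D$, so $|\xi|\le D$. On $V(x,p_x)$ we have
$\ell_x\le0$, so $\xi\le-\eps/4$.

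Start from $V=X$ and repeat this $N$ times, each time replacing $V$ by
$V(x,p_x)$. We obtain martingale differences $\xi_1,\ldots,\xi_N$ on a finite
probability space. The last set is non-empty, and all $\xi_s$ are at most
$-\eps/4$ on it. Put
$$\varphi_j=\frac1H\sum_{s=(j-1)H+1}^{jH}\xi_s,\qquad
f_j=\max_{i\le j}(\varphi_i-i\delta)\qquad(1\le j\le2T).$$
The function $f=f_{2T}$ is convex and $1$-Lipschitz, and $\min_Xf\le-\eps/4$.
Let $\mathcal F_j$ be generated by the first $jH$ draws. For $j>2T$ put $f_j=f$
and $\mathcal F_j=\mathcal F_{2T}$.

3) \emph{The method advances slowly.} Fix its coins and assume that it makes
exactly $T$ calls $x^1,\ldots,x^T$. Let $i_t$ be the index of the piece of $f$
returned at $x^t$. Define
$$j_0=0,\qquad j_t=\max\{j_{t-1}+1,\,i_t\},\qquad k_t=j_t-j_{t-1}-1\ge0 .$$

Fix a possible value $\mathbf k$ of $(k_1,\ldots,k_T)$. This fixes all $j_t$.
Consider the auxiliary run in which the $t$-th call is answered according to
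$f_{j_t}$. In this run $x^t$ is $\mathcal F_{j_{t-1}}$-measurable and $\bar x$
is $\mathcal F_{j_T}$-measurable. When the true sequence equals $\mathbf k$, the
two runs coincide. In that case, for each $t$ with $k_t>0$ the piece $j_t$ is
maximal at $x^t$, so
$$\varphi_{j_t}(x^t)-\varphi_{j_{t-1}+1}(x^t)\ge k_t\delta .$$
For the auxiliary run this event belongs to $\mathcal F_{j_t}$. Given
$\mathcal F_{j_{t-1}}$, its left side is a sum of $2H$ martingale differences
bounded by $D/H$. So its conditional probability is at most
$\exp(-Hk_t^2\delta^2/(4D^2))\le e^{-3k_t}$. Hence the true sequence equals
$\mathbf k$ with probability at most $\prod_te^{-3k_t}$, and
$$\PP\Big(\sum_tk_t\ge T\Big)\le2^{-T}\sum_{\mathbf k}\prod_t(2e^{-3})^{k_t}
\le(2-4e^{-3})^{-T}<0.556 .$$

If $\sum_tk_t<T$, then $j_T+1\le2T$. In the auxiliary run, given
$\mathcal F_{j_T}$, the inequality $\varphi_{j_T+1}(\bar x)\le-T\delta$ has
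probability at most $e^{-6T^2}$. Summing over $\mathbf k$ again, we get for the
true run
$$\PP\Big(\sum_tk_t<T,\ \varphi_{j_T+1}(\bar x)\le-T\delta\Big)
\le(1-e^{-3})^{-T}e^{-6T^2}<0.003 .$$

So with probability greater than $0.44$ we have
$f(\bar x)\ge-T\delta-2T\delta=-\eps/8$. The error is always non-negative, and
on this event it is at least $\eps/8$. Thus its expectation exceeds $\eps/20$.
Averaging over the coins, we find one function $f$ on which the expected error
exceeds $\eps/20$. This is a contradiction.

4) \emph{Deterministic methods.} Put $\Lambda=\ln(8D/\eps)>2$ and assume that
$X$ is $N$-hard for $N=\lceil6T^2\Lambda\rceil$. Let $x^1,\ldots,x^T$ be the
calls and $x^{T+1}$ the output. Start from $V=X$.

When $x^t$ is presented, let $A$ be the affine hull of $x^1,\ldots,x^t$ and put
$P=A\cap(X+\frac\eps2B)$. While $\mathrm{dist}(V,A)\le\eps/4$, make the
following cut. Let $y$ be the centroid of $P$ and choose $x\in X$ with
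$\|x-y\|\le\eps/2$. Take $p$ from the definition of hardness and put
$$V\leftarrow V(x,p),\qquad P\leftarrow\{y'\in P:\langle p,y-y'\rangle\ge0\}.$$

Every point $y'\in A$ within distance $\eps/2$ of the current set $V$ stays in
$P$, because $\langle p,y-y'\rangle\ge\eps-\eps/2-\eps/2$ for each cut. So,
while the loop continues, $P$ contains a ball of $A$ of radius $\eps/4$. The
initial set $P$ has diameter at most $2D$, and $\dim A\le T$. Hence $P$ keeps at
least the fraction $e^{-T\Lambda}$ of its volume in $A$.

If $p$ is constant on $A$, then after the cut $\mathrm{dist}(V,A)\ge\eps/2$ and
the loop ends. Otherwise we use Gr\"unbaum's theorem \cite{Grunbaum}: a
half-space whose boundary passes through the centroid of a convex body contains
at most the fraction $1-1/e$ of its volume. Thus the loop makes at most
$2.2\,T\Lambda+1\le3T\Lambda$ cuts. All $T+1$ loops make at most $N$ cuts, so
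the process is well defined and $V$ stays non-empty.

After the loop, separate $A$ from $V+\frac\eps4B$. This gives a $1$-Lipschitz
affine function $\varphi_t$ which vanishes on $A$ and is at most $-\eps/4$ on
$V$. Put $\delta'=\eps/(8(T+1))$ and answer the call $x^t$ according to
$\max_{s\le t}(\varphi_s-s\delta')$. Since $\varphi_s(x^t)=0$ for $s\ge t$, all
the answers are those of $f=\max_{s\le T+1}(\varphi_s-s\delta')$. Finally,
$f(x^{T+1})\ge-\eps/8$ and $\min_Xf\le-\eps/4$. So the error exceeds $\eps/20$,
a contradiction. \qed
\end{proof}

For the Lipschitz class $\omega(\eps)\le\eps$. So for fixed $D/\eps$ the
deterministic complexity is at most a constant times the cube of the randomized
complexity at the error $\eps/20$. By Theorem~\ref{th:cubic} the exponent three
cannot be decreased, even if $20$ is replaced by any other constant.

For the last statement recall the definitions used in \cite{BGMM}. Functionals
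$p_1,\ldots,p_k$ of the dual unit ball are \emph{$\alpha$-shattered} by $X$ if
there are numbers $s_i$ such that for any signs $\theta_i$ some $x\in X$
satisfies $\theta_i(\langle p_i,x\rangle-s_i)\ge\alpha/2$ for all $i$. The
fat-shattering dimension at the scale $\alpha$ is the largest such $k$. In the
sequential version $p_i$ and $s_i$ may depend on
$\theta_1,\ldots,\theta_{i-1}$.

\begin{corollary}\label{cor:exact}
Fix $0<\eps\le1/80$ and let $d\to\infty$ in the setup of
Theorem~\ref{th:cubic}. The least number of calls for any error in
$[\eps,1/80]$ on the Lipschitz class is $\Theta(d^{1/3})$ for randomized methods
and $\Theta(d)$ for deterministic ones. The fat-shattering dimension at the
scale $\eps$ is $O(\eps^{-2})$. The sequential one at the scale $1/2$ is at
least $d$.
\end{corollary}
\begin{proof}
The randomized upper bound and the deterministic lower bound are parts (a) and
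(b) of Theorem~\ref{th:cubic}. Subgradients have Euclidean norm at most $1$. So
$N$ steps of the projected subgradient method on $Y$ have error at most
$\sqrt{2d/N}+\eta$ on $X$, which gives the deterministic upper bound.

Suppose that a randomized method with $T\ge1$ calls has error $1/80$. Since
$2\le D\le4$, Theorem~\ref{th:converse} gives a deterministic method with
$O(T^3)$ calls and error $1/4$. Hence $T=\Omega(d^{1/3})$.

If $k$ functionals are $\eps$-shattered, averaging over the signs gives
$\eps/2\le\rho_k+\eta\le4/\sqrt k+2\eta$. So $k=O(\eps^{-2})$. Finally, assign
to each internal vertex the functional $(a_v-a_{v'})/2$, where $v$ and $v'$ are
its first two children, and the number $s=0$. The points $u_w$ shatter the
resulting binary tree of depth $d$ at the scale $1/2$. \qed
\end{proof}

\begin{remark}
The number $\eps$ in Corollary~\ref{cor:exact} is arbitrarily small. So in
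general setups the fat-shattering dimension does not bound the complexity from
above, and the sequential dimension does not bound the randomized complexity
from below. This remains true with any constant factors in the scale and in the
number of calls.
\end{remark}

\begin{remark}
Two questions are not settled here. The first is whether a polynomial gap is
possible when $X$ is the unit ball of the norm. The second is whether the
Lipschitz condition can give a polynomial gain to deterministic methods. By
Theorem~\ref{th:converse} such a gain is at most quadratic, up to a logarithm
and a constant factor in the error.
\end{remark}

\end{document}
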